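# When Can a Plan Space Be Compiled? A Characterization for Reversible Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge compilation turns the bounded-length plans of a planning task into a circuit. A DNNF answers qualitative queries such as facets, and a deterministic DNNF (d-DNNF) also counts plans. The approach is only useful when the circuit is small. We determine when this happens for the sequential encoding of *reversible* tasks, in which every operator tests the variables it changes and has an inverse.

The answer is a combinatorial parameter, the *anchor number*. It is the least number of partial states such that every short stretch of execution passes through one that specifies all variables the stretch mentions. For every reversible task with a plan within the length bound, the anchor number, the smallest DNNF and the smallest d-DNNF bound one another quasi-polynomially, after a polynomial increase of the length bound.

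With the same losses, circuits for counting are no larger than circuits for facets, although d-DNNFs are exponentially less succinct in general. Moreover, on well-connected reversible state spaces with large enough polynomial length bounds, compilation improves on explicit search by at most a polylogarithmic factor in the exponent. All results are unconditional and concern circuit size rather than compilation time.

## 1 Introduction

Many applications of planning need information about all plans of a task. One may ask which operators are optional, how many plans there are, or how often an operator occurs. Speck et al. [2025] introduced a framework for such questions. Their tool `Planalyst` encodes the plans of length at most $\ell$ as a propositional formula and compiles it into a d-DNNF. Counting and facet queries then take time polynomial in the circuit.

Their experiments show that success varies widely between domains. This raises a basic question: *which tasks have a small circuit at all?* Unrolling the state space always gives a circuit of size polynomial in the number of states and in $\ell$, so the issue is when compilation can do much better. Speck et al. also propose facets as a cheaper alternative to counting. This suggests a second question: can a circuit for facets be much smaller than a circuit for counting?

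We answer both questions for reversible tasks. Gripper, Logistics, Blocksworld and sliding-tile puzzles are reversible once implied preconditions are written out.

**Contributions.**

1. We introduce the *anchor number* and prove that it characterizes compilation size for every solvable reversible task, up to quasi-polynomial changes in size and polynomial changes in the length bound.
2. We show that, with the same losses, determinism is free. A DNNF for longer plans yields a d-DNNF, and hence exact counts, for shorter ones.
3. We show that the anchor number of a well-connected reversible state space is close to its number of states. Compilation then cannot be far smaller than explicit search, once the length bound is a large enough polynomial.

**In more detail,** the lower bound holds for arbitrary DNNFs, which may split a plan along any set of time steps. We replay a short operator sequence back and forth on a random schedule, so that every balanced split has to record part of the state. A few such records combine into an anchor. For the upper bound, we use anchors to decompose the state space into nested subroutine calls and show that few different calls occur. Together, the two directions say that a reversible plan space compiles well precisely when it can be processed with a stack and little other memory.

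| Question | Answer for reversible tasks | Ref. |
|---|---|---|
| What suffices for a small d-DNNF? | few anchors | Thm. 4(a) |
| What is necessary for a small DNNF? | few anchors | Thm. 4(b) |
| Is a d-DNNF much larger than a DNNF? | no | Cor. 13 |
| Does compilation beat search on expanders? | only by a polylogarithmic factor in the exponent | Thm. 14 |

*Table 1: Overview. All answers allow quasi-polynomial changes in size and polynomial changes in the length bound.*

### Related Work

Darwiche and Marquis [2002] mapped the compilation languages, and Palacios et al. [2005] compiled planning encodings into d-DNNF. Bova et al. [2016] connected DNNF gates to combinatorial rectangles, which is where our lower bound starts. They also showed that d-DNNF is exponentially less succinct than DNNF.

Bounds for every instance of a class are known in terms of treewidth for monotone CNFs of bounded arity and degree [Amarilli et al., 2020] and for bounded-degree Tseitin formulas [de Colnet and Mengel, 2021]. Planning encodings belong to neither class. Meng et al. [2026] prove worst-case lower bounds for two-variable logic. We know of no earlier characterization for plan spaces.

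The closest result in spirit is the theory of Muller and Schupp [1983; 1985], which characterizes the groups and graphs that a pushdown automaton can traverse. Our theorem is a quantitative analogue for circuits that need not respect the order of time. Madhusudan and Parlato [2011] relate stacks to the treewidth of executions.

We borrow three further ideas. Our schedules follow the folklore simulation of a grid by two stacks. Our halving step mirrors the tree approximation of hyperbolic spaces [Gromov, 1987]. Our bookkeeping of calls uses the logarithmic method of Bentley and Saxe [1980].

## 2 Preliminaries

**Basics.** Logarithms are binary unless written $\ln$, and $[a,b]$ is an interval of integers. We identify a partial state with its set of literals. For partial states $p,q$, we write $p\triangleleft q$ for $p$ overwritten by $q$. It has domain $\mathrm{dom}(p)\cup\mathrm{dom}(q)$ and agrees with $q$ on $\mathrm{dom}(q)$. The restriction of $p$ to a variable set $V$ is $p|_V$.

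**Classical Planning.** A task $\Pi=\langle\mathcal A,\mathcal O,\mathcal I,\mathcal G\rangle$ has $n\ge1$ Boolean variables, $m\ge1$ operators, an initial state and a partial goal state. An operator $o$ has partial states $\mathrm{pre}_o$ and $\mathrm{eff}_o$. It applies in a state $s\supseteq\mathrm{pre}_o$ and yields $s\triangleleft\mathrm{eff}_o$. We put $\mathrm{post}_o=\mathrm{pre}_o\triangleleft\mathrm{eff}_o$ and say that $o$ *mentions* the variables in $\mathrm{dom}(\mathrm{post}_o)$.

A *walk* is a sequence $o_1,\dots,o_k$ applicable from $s_0=\mathcal I$, where *step* $i$ leads from $s_{i-1}$ to $s_i$. It is a *plan* if $\mathcal G\subseteq s_k$.

**Reversible Tasks.** A task is *reversible* if every operator $o$ satisfies $\mathrm{dom}(\mathrm{eff}_o)\subseteq\mathrm{dom}(\mathrm{pre}_o)$ and has an inverse $\bar o\in\mathcal O$ with $\mathrm{pre}_{\bar o}=\mathrm{post}_o$ and $\mathrm{post}_{\bar o}=\mathrm{pre}_o$. The first condition is also part of transition normal form [Pommerening and Helmert, 2015]. It ensures that $o$ always changes the state by the same integer vector.

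**Example 1 (Running Example).** The task $\mathrm{Stack}_h$ has a height marker and variables $x_{i,0},x_{i,1}$ for each cell $i\in[1,h]$. Initially the height is $0$ and all cell variables are false. At height $i-1$ one can push a bit $b$, which sets $x_{i,b}$ and raises the height. Popping is the inverse.

The task $\mathrm{Ring}_h$ has $h\ge3$ lamps on a cycle. An agent moves to a neighboring lamp or switches the lamp at its location. Both tasks are reversible and have more than $2^h$ reachable states. We allow any reachable goal.

**Sequential Encoding.** The formula $F_\ell$ has variables $o^i$ for $i\in[1,\ell]$ and $v^t$ for $t\in[0,\ell]$. It has one model for each plan of length at most $\ell$. In that model, $o^i$ is true if and only if $o$ is the $i$-th operator, and $v^t$ is the value of $v$ after $t$ steps. After the plan ends, no operator is true and the state stays fixed.

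**Knowledge Compilation.** A *DNNF* is an $\wedge,\vee$-circuit over literals and constants in which the children of each $\wedge$-gate have disjoint variables. In a *d-DNNF*, the children of each $\vee$-gate are also pairwise inconsistent. This is the definition of Darwiche and Marquis [2002], which does not require $\vee$-gates to be decision nodes. A circuit is *smooth* if the children of each $\vee$-gate have the same variables.

Conditioning and existential quantification do not enlarge a DNNF [Darwiche, 2001]. Making it smooth and binary costs a factor polynomial in the number of variables. We write $\mathrm{dnnf}(\ell)$ and $\mathrm{ddnnf}(\ell)$ for the smallest sizes of such circuits for $F_\ell$. By conditioning and quantification, $\mathrm{dnnf}(\ell)$ is nondecreasing.

## 3 From State Spaces to Anchors

A stretch of execution depends only on the variables it mentions. We ask whether, at some moment of the stretch, these variables are in one of a few standard configurations.

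**Definition 2.** The *fragment* $[a,b]$ of a walk, for $a\le b$, consists of the steps $a,\dots,b$ and the states $s_{a-1},\dots,s_b$. A partial state $p$ *anchors* the fragment if

- $\mathrm{dom}(p)$ contains every variable that the fragment mentions, and
- $p\subseteq s_t$ for some state $s_t$ of the fragment.

The *anchor number* $\kappa(\ell)$ is the least size of a nonempty set of partial states that contains an anchor for every fragment of every walk of length at most $\ell$.

The function $\kappa$ is nondecreasing, is at most $2^n$, and does not depend on the goal.

**Example 3.** In $\mathrm{Stack}_h$, let $p_i$ say that the height is $i$ and all cells above $i$ are empty. A fragment whose lowest height is $i$ is anchored by $p_i$. Hence $\kappa(\ell)\le h+1$ for all $\ell$.

**Theorem 4 (Main Theorem).** *There is an integer constant $\gamma$ with the following property. Let $\Pi$ be a reversible task that has a plan of length at most $\ell$, where $\ell\ge2$. With $\lambda=\log(2nm\ell)$,*

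$$\text{(a)}\qquad \log \mathrm{ddnnf}(\ell)\le\gamma\lambda^2\bigl(\log\kappa(5n\ell)+\lambda\bigr),$$

$$\text{(b)}\qquad \log\kappa(\ell)\le\gamma\lambda^2\bigl(\log\mathrm{dnnf}(\gamma n\ell^3)+\lambda\bigr).$$

*Part (b) holds equally for every encoding whose projection onto the variables $o^i$ is the same as that of the sequential encoding.*

**Remark 5.** Part (b) needs both reversibility and some increase of the length bound. Consider a task that, for even $h$, writes $h$ freely chosen bits and then erases them in the same order. Its plans consist of $h$ independent choices, so it has polynomial d-DNNFs for every polynomial bound.

In the fragment $[h/2+1,\,3h/2]$, every state holds at least $h/2$ of the bits that the fragment mentions. Thus $\kappa(2h)\ge2^{h/2}$. Adding inverses makes the task reversible without changing its plans of length $2h$.

## 4 From Circuits to Anchors

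We first prove part (b). Statements marked with $\star$ are proved in the appendix. Put

$$B=\lceil110\ln(2^{n+2}\ell)\rceil,\qquad H=40000\,\ell^2B,\qquad \ell'=H+3\ell+1=O(n\ell^3).$$

Take a smallest DNNF for the bound $\ell'$. Quantify away all variables except the $o^i$, and make the circuit smooth and binary. Let $S\ge2$ be its number of gates, so that $\log S\le\log\mathrm{dnnf}(\ell')+O(\lambda)$. Since $\kappa(\ell)\le2^n$, we may assume $S<2^n$.

### 4.1 What a Gate Knows

A *certificate* is obtained from the root by keeping all children of each $\wedge$-gate and one child of each $\vee$-gate. Every model has a certificate whose literals are exactly those of the model.

Call a plan *long* if it has at least $\ell+H$ operators. Let $\mathcal R_g$ be the set of long plans with a certificate through gate $g$. We say that $g$ *pins* $v$ at time $t$ if $v^t$ has the same value in all plans of $\mathcal R_g$.

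**Lemma 6 ($\star$).** *Suppose $\mathcal R_g\neq\emptyset$.*

1. *The times in $[1,\ell+H]$ can be colored red and blue so that, in every plan of $\mathcal R_g$, the true operator variable of time $i$ occurs below $g$ exactly when $i$ is red.*
2. *Suppose a plan of $\mathcal R_g$ mentions $v$ at times $i<j\le \ell+H$ of different colors. Then $g$ pins $v$ at some time $t\in[i,j-1]$.*

### 4.2 Replaying a Fragment

Fix $1\le a<c<b\le\ell$. A *schedule* is a sequence of $H$ moves between adjacent positions in $[a-1,b]$ that starts and ends at $c$. A move between $i-1$ and $i$ *crosses* step $i$. For any walk with at least $b$ steps, a schedule defines a long plan of length at most $\ell'$:

1. Follow the walk to $s_c$.
2. Execute the schedule, applying $o_i$ or $\bar o_i$ when crossing step $i$. At position $i$ the state is $s_i$.
3. Move back and forth across step $c$ until the length is at least $\ell+H$.
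4. Return to $\mathcal I$ and execute a shortest plan.

Two consecutive crossings of a step $i\ne c$ form a *link* if, between them, the schedule stays on the side of step $i$ that contains position $c$. A coloring of the moves *cuts* step $i$ if the two ends of some link of $i$ have different colors. A coloring is *balanced* if between $H/3$ and $2H/3$ moves are red. Let $d=\lceil800\ln(2S)\rceil$.

**Lemma 7 ($\star$).** *Let $L\subseteq[a,c-1]$ and $R\subseteq[c+1,b]$ each have at least $d$ elements. For any collection of at most $S$ balanced colorings of $[1,H]$, there is a schedule in which each coloring cuts at least $|L|/800$ steps of $L$ or at least $|R|/800$ steps of $R$.*

By Lemma 6, a gate that cuts a step pins the variables of that step. Repeating the argument logarithmically often handles almost all steps on one side of $c$.

**Lemma 8 ($\star$).** *There is a set $\mathcal Q$ of $S^{O(\lambda)}$ partial states with the following property. For every walk of length at most $\ell$ and all of its steps $a<c<b$, there are $q\in\mathcal Q$ and $J\in\{[a,c],[c,b]\}$ such that, whenever $p$ anchors $J$, the partial state $q\triangleleft p$ anchors $[a,b]$.*

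*Proof of Theorem 4(b).* A fragment of one or two steps is anchored by some $\mathrm{pre}_o$ or $\mathrm{post}_o\cup\mathrm{pre}_{o'}$. For a longer fragment, apply Lemma 8 with $c=\lfloor(a+b)/2\rfloor$ and recurse into $J$. The recursion has depth at most $\lceil\log\ell\rceil$. Hence

$$\kappa(\ell)\le(m+m^2)(|\mathcal Q|+1)^{\lceil\log\ell\rceil}=S^{O(\lambda^2)}.\qquad∎$$

## 5 From Anchors to Deterministic Circuits

Guessing an anchor for each fragment would give a nondeterministic circuit, because a fragment can have many anchors. Reversibility lets us choose one anchor for a whole region before knowing which plan is executed.

A *region* is a set $C$ of states with a member $e$ such that $e$ is reachable from $\mathcal I$ in at most $\ell$ steps, and every member is reachable from $e$ in at most $\ell$ steps inside $C$. Let $\overline C$ consist of $C$ and its successors. Let $\mathrm{var}(C)$ contain the variables mentioned by operators applicable in $C$, together with $\mathrm{dom}(\mathcal G)$ if $C$ contains a goal state. Then

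$$\text{all states of }\overline C\text{ agree outside }\mathrm{var}(C).\tag{1}$$

**Lemma 9 ($\star$).** *There is a set $P_0$ of at most $M=2(m+1)(\kappa(5n\ell)+1)$ partial states such that, for every region $C$, some $p\in P_0$ and $z\in C$ satisfy $p\subseteq z$ and $\mathrm{var}(C)\subseteq\mathrm{dom}(p)$.*

Define

$$P_{r+1}=\{(p\triangleleft q)|_{\mathrm{dom}(p)}: p\in P_0,\ q\in P_r\}.$$

By induction, $P_r\subseteq P_{r+1}$ and $|P_r|\le M^{r+1}$. Let $\nu(j)$ be the exponent of the largest power of two dividing $j$.

### 5.1 Calls

A *call* $(e,k,Z)$ has an entry state $e$, a budget $k$ and a set $Z\not\ni e$ of exit states. Its region consists of the states reachable from $e$ in at most $k$ steps without visiting $Z$. Its *runs* are the sequences of at most $k$ operators, applicable in $e$, of the following two kinds.

- An *exit run* visits $Z$ in its last state and not before. Its *outcome* consists of its length and its net change of the state.
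- A *final run* avoids $Z$ and ends in a goal state. Its *outcome* consists of its length and the label "final".

The root call $(\mathcal I,\ell,\emptyset)$ has depth $1$, and its runs are the plans of length at most $\ell$.

Consider a call of depth $j$ with region $C_j$. Choose $p_j,z_j$ by Lemma 9, put $V_j=\mathrm{dom}(p_j)$, and define

$$Z_j=\{s: s|_{V_j}=(p_j\triangleleft q)|_{V_j}\text{ for some }q\in P_{\nu(j)}\}.$$

The states in $Z_j\cap C_j$ are the call's *checkpoints*. Suppose a run is in a state $e'\notin Z\cup Z_j$, either at its start or immediately after a checkpoint, with remaining budget $k'$. Then $(e',k',Z\cup Z_j)$ is a *child* call of depth $j+1$. Its region is contained in $C_j\setminus Z_j$.

Thus every run splits uniquely into operators applied at checkpoints and runs of children. There may be exponentially many calls, but few of them behave differently.

**Lemma 10 ($\star$).** *Every call has depth at most $n+1$.*

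**Lemma 11 ($\star$).** *The calls fall into $\ell\cdot M^{O(\lambda^2)}$ types, such that calls of the same type have the same depth, the same budget and the same runs for each outcome.*

### 5.2 The Circuit

We build the circuit over the operator variables and restore the state variables afterwards.

**Lemma 12 ($\star$).** *A smooth d-DNNF for the projection of $F_\ell$ onto the operator variables extends to a d-DNNF for $F_\ell$ that is larger by a factor of $O(n\ell)$.*

*Proof of Theorem 4(a).* Choose one representative call $(e,k,Z)$ of each type, and process the types by decreasing depth $j$. The runs of this call begin at time $\ell-k+1$. Call the states in $(Z\cup Z_j)\cap\overline{C_j}$ *stations*. By (1), the call and each of its ancestors contribute $M^{O(\lambda)}$ stations, so there are $M^{O(\lambda)}$ in total.

For each station $s$ and each $i\le k$, create a gate for the sequences of length $i$ from $e$ to $s$ whose earlier states avoid $Z$. For $i=0$ this gate is a constant. For $i>0$, split the sequences by their last checkpoint strictly before the end.

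- If there is no such checkpoint, the sequence is an exit run of the child entered at $e$.
- Otherwise it consists of a shorter sequence to that checkpoint, one operator, and possibly an exit run of a child.

Each case is a conjunction of available gates and of the literals describing one operator. For a child we use the gate of its type and outcome, which is correct by Lemma 11. The conjuncts concern disjoint time intervals. Different cases are disjoint, because a sequence determines its last checkpoint, the time of that visit and the next operator.

Final runs that end at a checkpoint are already represented. The others are split in the same way, with a final run of a child as the last piece.

At the root, take the disjunction over all lengths $i\le\ell$ of the final runs of length $i$, setting all later operator variables to false. The result is a smooth d-DNNF of size $\ell^{O(1)}M^{O(\lambda^2)}$. Lemma 12 completes the proof. ∎

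## 6 Discussion: Consequences for Plan Reasoning

**Facets versus Counting.** A DNNF supports brave, cautious and facet queries, since it allows consistency checks under conditioning. A d-DNNF also gives plan counts and operator probabilities. Combining the two parts of Theorem 4 bounds the price of this additional power.

**Corollary 13.** *Under the assumptions of Theorem 4,*

$$\log\mathrm{ddnnf}(\ell)=O\!\left(\lambda^4\bigl(\log\mathrm{dnnf}(125\gamma n^4\ell^3)+\lambda\bigr)\right).$$

*For a family of reversible tasks that have plans of polynomial length, the following are equivalent.*

1. *For every polynomial length bound, there are DNNFs of quasi-polynomial size.*
2. *For every polynomial length bound, there are d-DNNFs of quasi-polynomial size.*
3. *For every polynomial length bound, the anchor number is quasi-polynomial.*

In particular, compilability in this sense is unaffected by adding auxiliary variables, or by changing the goal to another one reachable in polynomially many steps.

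**Compilation versus Search.** The reachable states of a reversible task form an undirected graph. It has *expansion* $\alpha$ if every set $U$ of at most half the states has at least $\alpha|U|$ neighbors outside $U$.

**Theorem 14 ($\star$).** *Let a solvable reversible task have $N$ reachable states and expansion $\alpha\in(0,1]$. For all $\ell\ge31n^2/\alpha$,*

$$\frac{\alpha N}{16(n+1)}\le\kappa(\ell)\le N.$$

*Consequently, with $\lambda_0=\log(2nm/\alpha)$, every $\ell$ above a threshold of order $n^7/\alpha^3$ satisfies*

$$\log\mathrm{dnnf}(\ell)\ge\Omega\bigl(\log N/\lambda_0^2\bigr)-O(\lambda_0).$$

For comparison, unrolling the state space gives a d-DNNF of size $N\cdot\mathrm{poly}(n,m,\ell)$.

**Example 15.** A connected vertex-transitive graph of diameter $\Delta$ has expansion at least $1/(2\Delta)$ [Babai, 1991]. The state graph of $\mathrm{Ring}_h$ is vertex-transitive with diameter at most $3h$. At a polynomial length bound it therefore needs DNNFs of size $2^{\Omega(h/\log^2h)}$. In contrast, Example 3 and Theorem 4(a) give $\mathrm{Stack}_h$ quasi-polynomial d-DNNFs at every polynomial bound.

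## 7 Conclusion and Future Work

For reversible tasks, one hitting-set parameter governs the size of compiled plan spaces, for facets and for counting alike. The characterization holds up to quasi-polynomial changes in size and polynomial changes in the length bound.

Several questions remain. Our lower bound does not cover length bounds within a constant factor of optimal, which are the ones tested by Speck et al. [2025]. Our upper bound shows that a small d-DNNF exists, but it gives neither an efficient way to find anchors nor a circuit made of decision nodes. Finally, we do not know whether the factors $\lambda^2$ can be replaced by constants.

## Appendix: Omitted Proofs

### Proof of Lemma 6

Let $\pi,\pi'\in\mathcal R_g$. Exchanging the parts of their certificates below $g$ shows that the *hybrid* assignment, which follows $\pi$ on the variables below $g$ and $\pi'$ elsewhere, is a plan.

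(1) Suppose the true variable of time $i$ occurs below $g$ for $\pi$ but not for $\pi'$. Then the hybrid has two operators at time $i$, which is impossible.

(2) Let $X_t(\pi)$ and $Y_t(\pi)$ be the total changes to $v$ made by the red and the blue operators of $\pi$ up to time $t$. In the hybrid, $v^t$ equals

$$\mathcal I(v)+X_t(\pi)+Y_t(\pi').$$

This lies in $\{0,1\}$ for all pairs $\pi,\pi'$. Hence, for each $t$, at least one of $X_t,Y_t$ is constant on $\mathcal R_g$.

By symmetry, let $i$ be red and $j$ blue, and let $\pi$ be the given plan. Its operator at time $i$ determines $v^i$ in every hybrid that uses its red operators. So $Y_i$ is constant. Likewise, its precondition at time $j$ shows that $X_{j-1}$ is constant.

Take the largest $t\in[i,j-1]$ such that $Y_t$ is constant. If $t=j-1$, then $X_t$ is constant too. Otherwise $Y_{t+1}$ is not constant. Then time $t+1$ is blue and $X_t=X_{t+1}$ is constant. In both cases $g$ pins $v$ at time $t$. ∎

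### Proof of Lemma 7

**Construction.** Note that $d\le\ell$. Split $L$ into consecutive parts $L_1<\dots<L_d$, each of size at least $|L|/(2d)$. Split $R$ into $R_1<\dots<R_d$ in the same way.

*Bounce $j$* moves from $c$ right to $\max R_j$, then left to $\min L_j-1$, then back to $c$, and then does all of this a second time. Its length is even and at most $4\ell$. *Waiting* means moving from $c$ to $c-1$ and back.

Divide the $H$ moves into $B$ blocks, and each block into $100\ell$ slots of $400\ell$ moves. In each block choose $d$ consecutive slots uniformly at random. They receive the bounces $1,\dots,d$ in odd blocks and $d,\dots,1$ in even blocks. Within its slot, a bounce starts after a delay chosen uniformly from $\{0,2,\dots,396\ell\}$. All choices are independent, and all remaining moves are spent waiting. *Column $j$* consists of the $B$ slots that receive bounce $j$.

For all $l\in L_j$ and $r\in R_j$, the following links exist regardless of the random choices.

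- Within each slot of column $j$, a link of $r$ joins the two halves of the bounce. Its ends have opposite parity, because the moves between them form a closed path.
- From an odd block to the next block, a link of $l$ joins the two slots of column $j$. Indeed, the bounces in between have larger index and do not cross $l$.
- From an even block to the next block, a link of $r$ joins the two slots of column $j$. Here the bounces in between have smaller index and do not cross $r$.

**Fixing the slots.** Fix a balanced coloring, and call the fraction of red moves in a set its *density*. In each block, the slot of column $j$ is uniform over at least $99\%$ of the slots. Its expected density is therefore within $0.01$ of that of the block.

By Hoeffding's inequality, the average density of column $j$ lies outside $[1/4,3/4]$ with probability at most

$$2e^{-2(0.07)^2B}\le 1/(2^{n+1}\ell).$$

There are fewer than $2^n$ colorings and at most $\ell$ columns. So we can fix the slots such that every column has average density in $[1/4,3/4]$ under every coloring.

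**Fixing the delays.** Fix a coloring again. Call $(l,r)\in L_j\times R_j$ *hit* if one of the links listed above has ends of different colors. We claim that every pair is hit with probability at least $0.01$.

Suppose not. Each move of a bounce is uniform over at least $99\%$ of the times of one parity in its slot. So its probability of being red is within $0.01$ of the density of that parity class. By the link within the slot, the densities of the two parity classes differ by less than $0.03$. Hence every move of the bounce is red with a probability within $0.025$ of the slot's density.

Now consider the link between two consecutive slots of the column. Its ends are red independently, say with probabilities $y$ and $y'$, and

$$y(1-y')+y'(1-y)<0.01.$$

The left side is at least each of $\min(y,1-y)$, $\min(y',1-y')$ and $|y-y'|$. Thus $y,y'$ are both below $0.01$ or both above $0.99$. It follows that all slots of the column have density below $0.035$, or all have density above $0.965$. This contradicts the choice of the slots and proves the claim.

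Let $f_j\in[0,1]$ be the fraction of pairs in $L_j\times R_j$ that are hit. It depends only on the delays in column $j$. So the $f_j$ are independent, each with mean at least $0.01$. By the Chernoff bound,

$$\Pr\Bigl[\sum_j f_j<d/200\Bigr]\le e^{-d/800}\le 1/(2S).$$

Fix delays for which $\sum_jf_j\ge d/200$ under every coloring. Each $f_j$ is at most the cut fraction of $L_j$ plus the cut fraction of $R_j$. By the lower bounds on the part sizes, the cut fractions of $L$ and $R$ sum to at least $1/400$. One of them is at least $1/800$. ∎

### Proof of Lemma 8

Fix $a<c<b$. Each gate with $\mathcal R_g\neq\emptyset$ colors the times $c+1,\dots,c+H$, at which a schedule is executed. For every pair $L,R$ as in Lemma 7, fix a schedule that works for all of these colorings that are balanced. The schedule does not depend on the walk.

Given a walk, start with $L=[a,c-1]$ and $R=[c+1,b]$. While both sets have at least $d$ elements, perform the following round.

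1. Form the long plan defined by the walk and the schedule for $L,R$, and take a certificate of it.
2. Descend from the root, always to a child containing the most true operator variables of the $H$ scheduled times. Stop at the first gate $g$ containing at most $2H/3$ of them. It contains at least $H/3$, so its coloring is balanced.
3. Remove from $L$ and $R$ all steps cut by this coloring.
4. Whenever $g$ pins a variable $v$ at a time in $[c,c+H]$, *record* $v$, its pinned value and the schedule's position at that time.

Each round multiplies $|L||R|$ by at most $1-1/800$. So there are $O(\log\ell)$ rounds.

Suppose the process ends with $|R|<d$. For each remaining $r\in R$, also record the literals of $\mathrm{pre}_{o_r}$ at position $r-1$. Every record of $v$ at position $i$ has the true value $s_i(v)$, and $i\in[a-1,b]$.

Moreover, each variable mentioned by a step $r\in[c+1,b]$ has a record at a position at most $r-1$. For remaining steps this holds by construction. For removed steps it follows from Lemma 6(2), since the schedule stays at positions at most $r-1$ between the ends of a link of $r$.

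Let $q$ give each recorded variable its value at its smallest recorded position, and let $J=[a,c]$. Consider a variable $v$ not mentioned in $J$.

- If $[a,b]$ does not mention $v$, then $v$ is constant on $[a,b]$. So $q(v)$, if defined, is its value throughout $J$.
- Otherwise let $r>c$ be the first step of $[a,b]$ that mentions $v$. Then $v$ is constant on $s_{a-1},\dots,s_{r-1}$ and has a record there. So $q(v)$ is defined and is its value throughout $J$.

Now let $p$ anchor $J$ at $s_t$. Variables outside $\mathrm{dom}(p)$ are not mentioned in $J$. Hence $q\triangleleft p\subseteq s_t$, and its domain contains all variables mentioned in $[a,b]$.

If instead $|L|<d$, argue symmetrically. Record $\mathrm{post}_{o_l}$ at position $l$ for each remaining $l\in L$, use largest recorded positions, and take $J=[c,b]$.

Finally, $q$ is determined by $a,c,b$, the sequence of gates, and fewer than $d$ operators. Indeed, a gate and the current schedule determine both the new records and the next pair $L,R$. The number of possible $q$ is therefore at most

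$$\ell^3\,S^{O(\log\ell)}\,m^d=S^{O(\lambda)}.\qquad∎$$

### Proof of Lemma 9

Take an optimal anchor set for the bound $5n\ell$ and add the empty partial state. For each member $p$ and each operator $o$, add $p\triangleleft\mathrm{pre}_o$. Then, for each member $p$, add $\mathcal G\triangleleft p$. This defines $P_0$, and $|P_0|\le M$.

Let $C$ be a region with entry $e$. For each variable mentioned by an operator applicable in $C$, choose such an operator. Go from $e$ inside $C$ to a state where it applies, apply it, and retrace all steps. Concatenating these tours gives a fragment of a walk of length at most

$$\ell+2n(\ell+1)\le5n\ell.$$

Let $p$ anchor this fragment at a state $z$. If the fragment is empty, take $p=\emptyset$ and $z=e$.

If $z\notin C$, then $z$ was reached from a state of $C$ by one operator $o$. Replace $z$ by that state and $p$ by $p\triangleleft\mathrm{pre}_o$.

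Variables outside $\mathrm{dom}(p)$ are constant on $C$. If $C$ contains a goal state, it follows that $\mathcal G\triangleleft p\subseteq z$, and we use this partial state instead. ∎

### Proof of Lemma 10

A child has $C_{j+1}\subseteq C_j\setminus Z_j$, so $\mathrm{var}(C_{j+1})\subseteq\mathrm{var}(C_j)$. Suppose equality holds. Then $\mathrm{var}(C_j)\subseteq V_{j+1}$, and by (1) the states $z_j,z_{j+1}$ agree outside $V_{j+1}$. Therefore

$$z_{j+1}|_{V_j}=(p_j\triangleleft p_{j+1})|_{V_j}.$$

Since $p_{j+1}\in P_0\subseteq P_{\nu(j)}$, this puts $z_{j+1}$ in $Z_j$, a contradiction. So the variable set shrinks strictly at each level. ∎

### Proof of Lemma 11

Consider a call $(e,k,Z)$ of depth $j$. Indices $i<j$ refer to its ancestors, so that $Z=Z_1\cup\dots\cup Z_{j-1}$. Let $\eta=\lfloor\log(n+1)\rfloor$. By Lemma 10, $\nu(i)\le\eta$ for all relevant $i$.

**Only a few ancestors matter.** We claim that

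$$Z_{i'}\cap\overline{C_i}\subseteq Z_i\qquad\text{whenever } i'<i\text{ and }\nu(i')<\nu(i).\tag{2}$$

For $s$ on the left side, $q=s|_{V_{i'}}$ belongs to $P_{\nu(i')+1}\subseteq P_{\nu(i)}$. By (1), the states $s$ and $z_i$ agree outside $\mathrm{var}(C_i)\subseteq V_{i'}$. Hence $s|_{V_i}=(p_i\triangleleft q)|_{V_i}$, which proves (2).

Let $D$ consist of the positive numbers obtained from $j-1$ by clearing its lowest nonzero binary digit zero or more times. Then $|D|\le\eta+1$. Every $i'\in[1,j-1]$ lies in $[i-2^{\nu(i)}+1,\,i]$ for some $i\in D$. For this $i$, either $i'=i$ or $\nu(i')<\nu(i)$. As the regions are nested, (2) gives

$$Z\cap\overline{C_j}=\bigcup_{i\in D}\bigl(Z_i\cap\overline{C_j}\bigr).\tag{3}$$

**Types.** The type of the call consists of

- $j$, $k$, $p_j$ and $e|_{V_j}$;
- a flag saying whether $C_j$ contains a goal state;
- for each $i\in D$, the partial state $p_i$, together with either $w_i=s|_{V_i}$ for one chosen $s\in Z_i\cap\overline{C_j}$, or a mark that this set is empty.

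The type lets us simulate all runs while storing only $s|_{V_j}$ for the current state $s$.

- *Applicability.* In $s\in C_j$, an operator applies exactly when its precondition is contained in $s|_{V_j}$.
- *Goal test.* A state $s\in C_j$ is a goal state exactly when the flag is set and $\mathcal G\subseteq s|_{V_j}$.
- *Exit test.* For $s\in\overline{C_j}$ and each stored $w_i$, property (1) gives $s|_{V_i}=(w_i\triangleleft s|_{V_j})|_{V_i}$. So we can test $s\in Z_i$, and by (3) also $s\in Z$.

The net change of a run is supported on $V_j$. Hence the type determines the runs for each outcome.

**Counting types.** Each $w_i$ lies in $P_{\eta+1}$. The entry $e$ is either $\mathcal I$ or a successor of a checkpoint of some ancestor $i$. In the second case there are at most $m|P_{\eta+1}|$ possibilities for $e|_{V_i}$, and (1) gives

$$e|_{V_j}=(p_j\triangleleft e|_{V_i})|_{V_j}.$$

Multiplying all choices gives $\ell\cdot M^{O(\eta^2)}$ types, and $\eta=O(\lambda)$. ∎

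### Proof of Lemma 12

Remove all gates that are unsatisfiable or not reachable from the root. Fix a gate $g$ and a state variable $v^t$. For a model of $g$, let $X_g(v,t)$ be the total change to $v$ made by its true operator variables of times at most $t$.

A single assignment to the remaining operator variables completes every model of $g$ to a plan. So $X_g(v,t)$ is either constant or takes exactly two consecutive values. In the second case, say that $g$ *owns* $v^t$. We modify the circuit bottom-up so that each gate also sets the variables it owns, to $0$ for the smaller value and to $1$ for the larger.

- Literals and constants own nothing.
- At an $\wedge$-gate, $X_g(v,t)$ is a sum over children with independent models. Each owned variable is therefore owned by exactly one child, and no other variable is owned by any child. No change is needed.
- At an $\vee$-gate, smoothness makes each child's models a subset of the gate's models. A variable owned by a child is thus owned by the gate, with the same two values. If the gate owns a variable and a child does not, the required value is constant on that child. We conjoin the corresponding literal on that input.

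At the root, $v^t=\mathcal I(v)+X_g(v,t)$, so the owned variables receive their true values. All other state variables are constant over all plans, and we conjoin their literals. Decomposability and determinism are preserved, and each edge gains $O(n\ell)$ literals. ∎

### Proof of Theorem 14

The reachable states form an anchor set, so $\kappa(\ell)\le N$. For the lower bound we may assume $N\ge2$. Put $\rho=\lceil4n/\alpha\rceil$, so that $(1+\alpha/4)^\rho\ge2^n\ge N$. By expansion, every ball of radius $\rho$ contains more than $N/2$ states. Hence the diameter is at most $2\rho$.

For a set $Z$ of states, delete $Z$ from the graph. Let $W(Z)$ be the union of those balls of radius $\rho$ in the remaining graph that have more than $N/2$ states. Any two such balls meet. So $W(Z)$, if nonempty, induces a connected graph of diameter at most $4\rho$. Also, $W(Z)$ shrinks as $Z$ grows.

**Claim.** *If $|Z|<\alpha N/16$, then $W(Z)\neq\emptyset$.*

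We use standard ball growing [Leighton and Rao, 1999]. Suppose $W(Z)=\emptyset$. In the remaining graph, grow a ball until its next layer has at most $\alpha/4$ times its size. This happens at a radius below $\rho$, so the ball has at most $N/2$ states. Remove the ball and that layer.

Repeat until the removed balls contain at least $N/4$ states in total. They then contain fewer than $3N/4$. Either the last ball or the union of all balls is a set $U$ with $N/4\le|U|\le N/2$. Its outside neighbors lie in $Z$ or in removed layers. Hence

$$\alpha N/4\le|Z|+3\alpha N/16,$$

a contradiction. This proves the claim.

Now take an optimal anchor set for $\ell$. If $W(Z)\ne\emptyset$, let $T(Z)$ be the set of variables mentioned by transitions inside $W(Z)$. Some fragment inside $W(Z)$ mentions all of $T(Z)$ and belongs to a walk of length at most

$$2\rho+n(4\rho+1)\le31n^2/\alpha.$$

So some state of $W(Z)$ extends an anchor whose domain contains $T(Z)$. All states of $W(Z)$ agree outside $T(Z)$, so there are at most $\kappa(\ell)$ such states. Add them all to $Z$, obtaining $Z'$.

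If $W(Z')\neq\emptyset$, then $T(Z')\subsetneq T(Z)$. Indeed, equality would put another such state in $W(Z')$. Starting from $Z=\emptyset$, the set $W(Z)$ therefore becomes empty after at most $n+1$ rounds. By the claim,

$$(n+1)\kappa(\ell)\ge\alpha N/16.$$

Finally, the task has a plan of length at most $2\rho$. Applying Theorem 4(b) with the bound $\lceil31n^2/\alpha\rceil$, and using that $\mathrm{dnnf}$ is nondecreasing, gives the circuit lower bound. ∎
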